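# The number of blocks needed in dual-based decompositions of the isotropic total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider isotropic total variation denoising with forward differences on a $d$-dimensional grid. We ask how many blocks the dual alternating minimization method needs if each step must split, without auxiliary variables, into subproblems whose size is independent of the grid size. Beck, Tetruashvili, Vaisbourd and Shemtov use three blocks for $d=2$, and the direct extension of their construction uses $d+1$. We prove that the minimum over all convex decompositions is 3 for $d=2$, again 3 for $d=3$, and 4 for $d=4$. In general it is $O(\log^5 d)$; whether it is unbounded is left open. For $n\times n$ images and regularization parameter $\theta$, we also show that the best convex two-block substitute with subproblems of at most $s<n$ pixels has a root mean square error of exact order $\theta/s$, in the worst case over all data.

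*Keywords:* Dual-based methods; Total variation denoising; Lower bounds; Clustered coloring

## 1. Introduction

### 1.1. The basic setting

Let $d,n\ge 2$ and $\Omega=\{0,1,\ldots,n-1\}^d$. The points of $\Omega$ are called pixels in every dimension. We study the denoising problem

$$\min_{\mathbf x\in\mathbb R^\Omega}\Big\{\Phi(\mathbf x)\equiv\tfrac12\|\mathbf x-\mathbf b\|^2+\theta\,\mathrm{TV}(\mathbf x)\Big\},$$

where $\mathbf b$ is the observed image, $\theta>0$, the norm is Euclidean, and

$$\mathrm{TV}(\mathbf x)=\sum_{z\in\Omega}t_z(\mathbf x),\qquad t_z(\mathbf x)=\Big(\sum_{v\in T_z}(x_v-x_z)^2\Big)^{1/2}.$$

Here $T_z=\{z,z+e_1,\ldots,z+e_d\}\cap\Omega$ is the *stencil* at $z$. It is *full* if it has $d+1$ pixels, that is, if $z\in\Omega^\circ\equiv\{0,\ldots,n-2\}^d$.

The dual alternating minimization (DAM) method of Beck, Tetruashvili, Vaisbourd and Shemtov [1] starts from a representation $\Phi=f+\sum_{i=1}^m\psi_i$. It keeps one block of dual variables for each $\psi_i$, and updates the $i$th block by solving a problem of the form

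$$\min_{\mathbf x}\{f(\mathbf x)+\psi_i(\mathbf x)+\langle\tilde{\mathbf y}_i,\mathbf x\rangle\}.\tag{1.1}$$

The method is attractive when (1.1) splits into small independent problems. Given a partition $\Pi$ of $\Omega$, whose members we call *patches*, a function $g$ is *$\Pi$-separable* if $g(\mathbf x)=\sum_{B\in\Pi}g_B(\mathbf x_B)$. It is *$s$-separable* if this holds for a partition whose patches have at most $s$ pixels. An *$(m,s)$-decomposition* is a list of functions $f,\psi_1,\ldots,\psi_m:\mathbb R^\Omega\to\mathbb R$ with the following properties.

**Assumption 1.**

- $f$ is strongly convex and $\psi_1,\ldots,\psi_m$ are convex.
- $\Phi=f+\sum_{i=1}^m\psi_i$.
- For each $i$, the function $f+\psi_i$ is $s$-separable.

We do not require $f$ to be the quadratic term, or even to be separable. Nor do we require the $\psi_i$ to be made of the terms $t_z$.

Let $m_d$ be the least $m$ for which there is an $s$ such that an $(m,s)$-decomposition exists for every $n$. Theorem 2.1 below shows that $m_d$ does not depend on $\mathbf b$ or $\theta$.

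The number of blocks matters for two reasons. The efficiency estimates of [1] deteriorate as $m$ grows. Moreover, for $m=2$ and $f(\mathbf x)=\frac12\|\mathbf x-\mathbf b\|^2$, the acceleration of Chambolle and Pock [2] is available.

The decomposition in [1, Section 4.2] has $m=s=3$. Its direct extension groups the terms $t_z$ by the value of $\sum_a az_a$ modulo $d+1$, and has $m=s=d+1$. Our main result describes how far this can be improved.

**Theorem 1.1.** *We have*

$$m_2=3,\qquad m_3=3,\qquad m_4=4.$$

*For $d\ge4$, with $k=\lceil\log_2(d+1)\rceil$,*

$$4\le m_d\le\min\Big\{\Big\lceil\frac{2d}3\Big\rceil+1,\ 2k\binom{k+3}{2}^2\Big\}.$$

### 1.2. Paper layout

Section 2 shows that the existence of a decomposition is equivalent to a covering condition on the stencils, and relates this condition to lattice colorings. Section 3 contains the lower bounds. Section 4 gives the two constructions that complete the proof of Theorem 1.1. Section 5 returns to $d=2$ and determines the order of the error incurred by insisting on two blocks.

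### 1.3. Literature review

Splitting a discrete total variation into separable terms is a well established device; see, e.g., [3]. The two-block decompositions in [2] concern the anisotropic total variation and a modified isotropic one. For the function considered here, [1] notes that its grouping of the image diagonals has the fewest classes under a spacing requirement. That observation does not cover larger patches or other functions. In domain decomposition, three colors are used for rectangular subdomains and two for stripes [10]. Recent sharp analyses of cyclic methods, such as [7,15], take the decomposition as given. We know of no earlier lower bound over all convex decompositions, and of no earlier decomposition of $\Phi$ with bounded patches and fewer than $d+1$ blocks.

The coloring problem we arrive at belongs to the theory of clustered colorings [16]. On a triangulated $d$-dimensional grid, bounded monochromatic components require $d+1$ colors. This is the Hex theorem [5]; see [8,12] for quantitative versions. The planar case of Lemma 3.2 is exactly that theorem. For $d\ge3$ our graph has fewer edges than a triangulation, and the answer changes. A related effect was found by Mirzakhani and Vondrák [13], who constructed Sperner-admissible labelings of a simplex lattice with at most four labels on every stencil. A bound on the number of labels per stencil does not by itself bound the number of colors.

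Several tools are borrowed. The four-dimensional lower bound follows the Lusternik–Schnirelmann pattern of treating two complementary sets separately. Section 4.1 adds a parity constraint to the shifted grid technique [6]. The last step of Section 4.2 is Linial's color reduction [11], which uses cover-free families [4].

## 2. Decompositions and colorings

### 2.1. The stencil condition

Put $e_0=0$. If $z+e_a=w+e_b$ and $z\ne w$, then the difference $w-z$ determines $a$ and $b$. Hence two stencils with different base points share at most one pixel.

**Theorem 2.1** (*Stencil Condition*). *For partitions $\Pi_1,\ldots,\Pi_m$ of $\Omega$, the following are equivalent.*

(a) *There are a strongly convex $f$ and convex $\psi_1,\ldots,\psi_m$, all real-valued, such that $\Phi=f+\sum_i\psi_i$ and each $f+\psi_i$ is $\Pi_i$-separable.*

(b) *Every stencil is contained in a patch of at least one $\Pi_i$.*

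**Proof.** Suppose that (b) holds. Assign each $z$ to an index $i$ such that $T_z$ lies in a patch of $\Pi_i$. Let $\psi_i$ be the sum of the terms $\theta t_z$ assigned to $i$, and let $f(\mathbf x)=\frac12\|\mathbf x-\mathbf b\|^2$. This gives (a).

Now suppose that (a) holds and that some $T_z$ lies in no patch. Then $|T_z|\ge2$. Choose $\bar{\mathbf x}$ that vanishes on $T_z$ and has distinct nonzero values elsewhere. For a real-valued convex function $g$, define in terms of directional derivatives

$$\kappa_g(\mathbf u)=g'(\bar{\mathbf x};\mathbf u)+g'(\bar{\mathbf x};-\mathbf u).$$

The function $\kappa_g$ is a seminorm, and it is additive in $g$. For $w\ne z$, the term $t_w$ is either identically zero or positive at $\bar{\mathbf x}$, and is therefore differentiable there. Consequently,

$$\kappa_\Phi=2\theta t_z.\tag{2.1}$$

Fix $i$, and put $g=f+\psi_i$ and $h=\sum_{j\ne i}\psi_j$, so that $\kappa_g+\kappa_h=2\theta t_z$. Let $B$ be the patch of $\Pi_i$ containing $z$, and let $\mathbf 1_B$ be its indicator vector. By separability,

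$$\kappa_g(\mathbf 1_B)+\kappa_g(\mathbf 1_{\Omega\setminus B})=\kappa_g(\mathbf 1_\Omega)\le2\theta t_z(\mathbf 1_\Omega)=0.$$

Thus $\kappa_g(\mathbf 1_B)=0$, and so $\kappa_g(\mathbf 1_B\pm\tau\mathbf u)=\tau\kappa_g(\mathbf u)$ for all $\mathbf u$ and $\tau>0$. Since $\kappa_h$ is convex, we obtain

$$2\tau\kappa_g(\mathbf u)\le2\theta\big[t_z(\mathbf 1_B+\tau\mathbf u)+t_z(\mathbf 1_B-\tau\mathbf u)-2t_z(\mathbf 1_B)\big].\tag{2.2}$$

Because $T_z\not\subseteq B$, we have $t_z(\mathbf 1_B)>0$, so $t_z$ is differentiable at $\mathbf 1_B$. The right-hand side of (2.2) is therefore $o(\tau)$, which gives $\kappa_g=0$.

It follows that $\kappa_f=\kappa_{\psi_i}=0$ for every $i$. Then $\kappa_\Phi=0$, contradicting (2.1). □

**Remark 2.2.** The dual block proximal gradient method of [1] handles $f$ and the $\psi_i$ in separate subproblems. If each of these $m+1$ functions is required to be separable with bounded patches, the least possible $m$ is $m_d-1$. For the upper bound, merge one of the $\psi_i$ constructed above into $f$. For the lower bound, note that the proof of (b) did not use strong convexity, so it applies to the representation $\Phi=0+f+\sum_i\psi_i$.

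### 2.2. Colorings

Call $z,w\in\mathbb Z^d$ *adjacent* if $w-z=e_a-e_b$ for distinct $a,b\in\{0,1,\ldots,d\}$. Two distinct full stencils intersect exactly when their base points are adjacent. A *cluster* of a coloring is a connected component of a color class. We use the following two observations.

- **From partitions to colorings.** Suppose that every full stencil lies in a patch of one of $\Pi_1,\ldots,\Pi_m$. Color each $z\in\Omega^\circ$ by the index of such a partition. Since the patches of a partition are disjoint, all stencils of a cluster lie in a single patch.

- **From colorings to partitions.** Suppose that $\mathbb Z^d$ is colored with $m$ colors. As $C$ ranges over the clusters of color $i$, the sets $\bigcup_{z\in C\cap\Omega}T_z$ are disjoint. The nonempty ones, together with the remaining single pixels, form a partition $\Pi_i$. These partitions satisfy Theorem 2.1(b).

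## 3. Lower bounds

### 3.1. The number of blocks

Let $Q=[0,N]^d$, where $N$ is a positive integer. We use the Poincaré–Miranda theorem [9]: *a continuous map $W:Q\to\mathbb R^d$ has a zero if, for each $a$, it satisfies $W_a\le0$ on the facet $\xi_a=0$ and $W_a\ge0$ on the facet $\xi_a=N$.*

The hyperplanes on which some $\xi_a$, or the sum $\xi_1+\cdots+\xi_d$, is an integer subdivide $Q$ into convex polytopes. By a *face* we mean a face, of any dimension, of one of these polytopes.

**Lemma 3.1.** *Let $d\in\{2,4\}$. The vertices of the subdivision are lattice points, and:*

(a) *every face of dimension at most two is a simplex with pairwise adjacent vertices;*

(b) *among any three vertices of a face, two are adjacent.*

**Proof.** A full-dimensional polytope is given by $z_a\le\xi_a\le z_a+1$ and $j-1\le\sum_a(\xi_a-z_a)\le j$, where $z\in\mathbb Z^d$ and $1\le j\le d$. In the coordinates $\eta_a=\xi_a-z_a$ and $\eta_0=j-\sum_{a\ge1}\eta_a$, it becomes

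$$\{\eta\in[0,1]^{d+1}:\eta_0+\cdots+\eta_d=j\}.$$

Its vertices correspond to the $j$-element subsets of $\{0,\ldots,d\}$. Two vertices are adjacent when their subsets differ by the exchange of one element.

A face of dimension $r\ge1$ is obtained by fixing all but $r+1$ coordinates at 0 or 1, with the free coordinates summing to some $j'\in\{1,\ldots,r\}$. If $r\le2$, then $j'\in\{1,r\}$, and (a) follows.

For (b), it suffices to consider a full-dimensional polytope. If $j\in\{1,d\}$, all its vertices are adjacent. If $d=4$ and $j=2$, nonadjacent vertices correspond to disjoint pairs, and a five-element set does not contain three disjoint pairs. The case $j=3$ follows by taking complements. □

**Lemma 3.2.** *Let $(d,m)=(2,2)$ or $(d,m)=(4,3)$. Every coloring of $Q\cap\mathbb Z^d$ with $m$ colors has a cluster meeting two opposite facets of $Q$.*

**Proof.** Assume the contrary. For each cluster $C$, choose $\mathbf u_C\in\mathbb R^2$ whose $a$th coordinate, for $a=1,2$, is negative if $C$ meets the facet $\xi_a=0$ and positive otherwise. Each vector is chosen from an open quadrant, so we may take them pairwise linearly independent.

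Set $U(z)=\mathbf u_C$ for $z\in C$, and extend $U$ affinely over the faces of dimension at most two. Wherever $U$ is defined,

$$U_a<0\ \text{ on }\ \xi_a=0,\qquad U_a>0\ \text{ on }\ \xi_a=N\qquad(a=1,2).\tag{3.1}$$

Call a face *light* if all its vertices have color 1 or 2. By Lemma 3.1(a), a light face of dimension at most two meets at most two clusters, so $U$ has no zero on it. For $d=m=2$, this already contradicts the Poincaré–Miranda theorem.

Let $d=4$ and $m=3$. We first extend $U$ to $Q$ so that (3.1) holds and $U$ has no zero on any light face. We treat the faces $\sigma$ of dimension three, and then those of dimension four, as follows.

- Suppose that $\sigma$ is light and lies in none of the four facets in (3.1). Its relative boundary $\partial\sigma$ is a sphere of dimension at least two, and hence is simply connected. Identifying $\mathbb R^2$ with $\mathbb C$, the nowhere vanishing map $U|_{\partial\sigma}$ has a continuous logarithm. Extend this logarithm continuously to $\sigma$ and exponentiate.
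- Otherwise, extend $U$ continuously to $\sigma$ with values in the convex hull of $U(\partial\sigma)$. This preserves (3.1). If $\sigma$ is light, it lies in one of the four facets, and (3.1) excludes a zero.

We next construct a map $V:Q\to\mathbb R^2$ that has no zero outside the light faces. For the clusters $C$ of color 3, choose pairwise linearly independent vectors $\mathbf v_C\in\mathbb R^2$ by the same sign rule, now using $\xi_3$ and $\xi_4$. At the barycenter of a face, let $V$ be the sum of the $\mathbf v_C$ over the clusters of color 3 that meet the face. Extend $V$ affinely over the barycentric subdivision. Then

$$V_a\le0\ \text{ on }\ \xi_{a+2}=0,\qquad V_a\ge0\ \text{ on }\ \xi_{a+2}=N\qquad(a=1,2).\tag{3.2}$$

Let $\xi$ lie in the relative interior of a face $\sigma$ that is not light. The value $V(\xi)$ is a convex combination of the values at barycenters of faces of $\sigma$, with positive weight on the barycenter of $\sigma$ itself. Thus $V(\xi)$ is a combination, with positive coefficients, of the vectors $\mathbf v_C$ of the clusters of color 3 meeting $\sigma$. By Lemma 3.1(b), there are only one or two such clusters. Hence $V(\xi)\ne0$.

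The map $(U,V):Q\to\mathbb R^4$ therefore has no zero. In view of (3.1) and (3.2), this contradicts the Poincaré–Miranda theorem. □

**Theorem 3.3.** *Suppose that $d\ge2$ and $m\le2$, or that $d\ge4$ and $m\le3$. If every full stencil lies in a patch of one of $m$ partitions of $\Omega$, then some patch has at least $n$ pixels. In particular, every $(m,s)$-decomposition has $s\ge n$.*

**Proof.** The case $n=2$ is immediate. For $n\ge3$, color $\Omega^\circ$ as in Section 2.2. Restrict the coloring to the points whose coordinates beyond the first two, respectively four, are zero. Lemma 3.2 with $N=n-2$ gives a cluster on which some coordinate takes both values $0$ and $n-2$.

A coordinate changes by at most one between adjacent points. The stencils of this cluster therefore contain pixels with all $n$ values of that coordinate, and these pixels lie in a single patch. The last assertion follows from Theorem 2.1. □

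### 3.2. The size of the patches

In high dimensions, a small number of blocks forces large patches.

**Theorem 3.4.** *Every $(m,s)$-decomposition satisfies*

$$m\log_2(2s)\ge\frac{d+1}{2}\Big(1-\frac1n\Big)^d.$$

**Proof.** We use the standard fact that $r$ points of an integer lattice contain at most $r\log_2r$ pairs at distance one. To see it, split the points by a hyperplane perpendicular to a coordinate axis into parts of sizes $1\le p\le q$. At most $p$ such pairs cross the hyperplane. The fact follows by induction, since

$$p\log_2p+q\log_2q+p\le(p+q)\log_2(p+q).$$

Consider a patch $B$ containing $c$ full stencils, and note that $c\le|B|\le s$. In $\mathbb Z^{d+1}$, represent each of these stencils $T_z$ by $(z,-\sum_az_a)$, and each pixel $v\in B$ by $(v,1-\sum_av_a)$. These points are distinct, and each stencil is at distance one from each of its $d+1$ pixels. Therefore,

$$(d+1)c\le(c+|B|)\log_2(c+|B|)\le2|B|\log_2(2s).$$

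Summing over the patches of all $m$ partitions and using Theorem 2.1 gives $(d+1)(n-1)^d\le2mn^d\log_2(2s)$. □

## 4. Constructions

### 4.1. Three blocks in three dimensions

The first construction rests on the fact that the numbers $z_1+z_2$, $z_1+z_3$ and $z_2+z_3$ cannot all be odd, because their sum is even.

**Theorem 4.1.** *Let $m=\lceil2d/3\rceil+1$. For every $n$ there is an $(m,(2m)^d)$-decomposition. For $d=3$ there is a $(3,108)$-decomposition.*

**Proof.** Divide the coordinates into $\lfloor d/3\rfloor$ triples and at most two single coordinates. Take the three pairwise sums in each triple, together with the single coordinates. This gives linearly independent forms $\lambda_1,\ldots,\lambda_d$ with coefficients in $\{0,1\}$. At every $z\in\mathbb Z^d$, the number of odd values among them is at most $d-\lfloor d/3\rfloor=m-1$.

For $i=1,\ldots,m$, let $\Pi_i$ be the partition of $\Omega$ into the level sets of

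$$v\mapsto\Big(\Big\lfloor\frac{\lambda_j(v)-2i}{2m}\Big\rfloor\Big)_{j=1}^d.$$

The values of the forms determine $v$, so a patch has at most $(2m)^d$ pixels. For $d=3$, only triples of values with even sum occur, which leaves at most $6^3/2=108$ pixels.

On $T_z$, the form $\lambda_j$ takes only the values $\lambda_j(z)$ and $\lambda_j(z)+1$. Hence $\Pi_i$ can split $T_z$ only if

$$\lambda_j(z)\equiv2i-1\pmod{2m}\quad\text{for some }j.$$

Each odd value $\lambda_j(z)$ satisfies this congruence for one index $i$, and even values satisfy it for none. At least one of the $m$ partitions therefore leaves $T_z$ intact, and Theorem 2.1 applies. □

For volumes, the resulting rule is explicit.

> **Three-block decomposition for $d=3$.** For $z\in\Omega$, let $i(z)$ be the least $i\in\{1,2,3\}$ such that none of $z_1+z_2$, $z_1+z_3$, $z_2+z_3$ is congruent to $2i-1$ modulo 6. Set
> $$f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf b\|^2,\qquad\psi_i=\theta\sum_{z:\,i(z)=i}t_z.$$

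The efficiency estimates of [1] thus apply to volumes with $m=3$. The subproblems are larger than those of the four-block decomposition, and we make no claim about running times.

The construction also shows that Theorem 3.3 has the correct order in its two basic cases. For $d=4$, use the three-dimensional partitions and ignore the fourth coordinate; this gives a $(3,108n)$-decomposition. For $d=2$, two staggered partitions into stripes of width two give a $(2,2n)$-decomposition.

### 4.2. Polylogarithmically many blocks

The bound $\lceil2d/3\rceil+1$ is exact for $d\le4$, but it is far from exact for large $d$.

**Theorem 4.2.** *Let $k=\lceil\log_2(d+1)\rceil$, $S=\binom{k+3}{2}$ and $m=2kS^2$. For every $n$ there is an $(m,(2d)^d)$-decomposition.*

The proof labels each lattice point by a residue that none of its coordinates takes. Finding this residue by bisection ensures that few labels occur around any point, which then allows the number of labels to be reduced.

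**Proof.** Put $K=2^k$, so that $d<K\le2d$.

*Step 1: the labels.* For $z\in\mathbb Z^d$ and $0\le r\le K$, let

$$N_z(r)=\big|\{a\in\{1,\ldots,d\}:(z_a\bmod K)<r\}\big|.$$

Start with $[l,u]=[0,K]$. At each step, let $r=(l+u)/2$. Replace $l$ by $r$ if $N_z(r)\ge r$, and replace $u$ by $r$ otherwise. The inequalities $N_z(l)\ge l$ and $N_z(u)<u$ hold throughout.

After $k$ steps we have $u=l+1$, and we define $\ell(z)=l$. Since $N_z(l+1)\le l\le N_z(l)$,

$$z_a\not\equiv\ell(z)\pmod K,\qquad a=1,\ldots,d.\tag{4.1}$$

*Step 2: few labels occur around a point.* Let $\Lambda(z)$ be the set of labels of $z$ and of the points adjacent to it. We claim that $|\Lambda(z)|\le S$.

An adjacent point $w$ is obtained by increasing at most one coordinate by one and decreasing at most one coordinate by one. Consider the effect on $N_z$, restricted to $\{1,\ldots,K-1\}$. A change between the residues $r-1$ and $r$ affects only $N_z(r)$. An increase from residue $K-1$ to residue $0$ adds one to all values, and the reverse change subtracts one from all values. Thus one of the following holds:

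- $N_w$ agrees with $N_z$ except at no more than two arguments;
- $N_w$ agrees with $N_z+1$, or with $N_z-1$, except at no more than one argument.

Call the relevant function $N_z$, $N_z+1$ or $N_z-1$ the reference function. The bisection for $w$ is determined by the reference function and by the set of steps at which the test using $N_w$ disagrees with the same test using the reference function. No argument is tested twice, so this set has at most two elements in the first case and at most one in the second. Counting these possibilities, which include the bisection for $z$ itself, gives

$$|\Lambda(z)|\le1+k+\binom k2+2(1+k)=S.$$

*Step 3: color reduction.* We claim that there are sets $A_1,\ldots,A_m\subseteq\{0,\ldots,K-1\}$ with the following property: for every set $\Lambda$ of at most $S$ labels and every $l\in\Lambda$, some $A_i$ satisfies $A_i\cap\Lambda=\{l\}$.

Place each label in each $A_i$ independently with probability $1/S$. For a fixed pair $(\Lambda,l)$, each $A_i$ succeeds with probability at least $S^{-1}(1-1/S)^{S-1}\ge1/(eS)$. There are at most $K^S$ pairs, so the property fails with probability at most

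$$K^Se^{-m/(eS)}=\exp\big(kS(\ln2-2/e)\big)<1.$$

This proves the claim.

Color $z$ by an index $i$ with $A_i\cap\Lambda(z)=\{\ell(z)\}$. If an adjacent point $w$ has the same color, then $\ell(w)\in A_i\cap\Lambda(z)$, so $\ell(w)=\ell(z)$. The label is therefore constant on each cluster.

By (4.1), each coordinate avoids a fixed residue modulo $K$ along a cluster, and so stays among $K-1$ consecutive integers. The stencils of a cluster thus cover at most $K^d\le(2d)^d$ pixels. Section 2.2 and Theorem 2.1 complete the proof. □

This construction has $m\log_2(2s)=O(d\log^6d)$. It is therefore within a polylogarithmic factor of the bound that Theorem 3.4 gives as $n\to\infty$.

### 4.3. Summary of the bounds

Theorems 3.3, 4.1 and 4.2 prove Theorem 1.1. The table compares the result with the direct extension of [1].

| Dimension | Extension of [1] | Lower bound on $m_d$ | Upper bound on $m_d$ | Source of upper bound |
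|---|---|---|---|---|
| $2$ | $3$ | $3$ | $3$ | [1] |
| $3$ | $4$ | $3$ | $3$ | Theorem 4.1 |
| $4$ | $5$ | $4$ | $4$ | Theorem 4.1 |
| $d\ge5$ | $d+1$ | $4$ | $\lceil2d/3\rceil+1$ | Theorem 4.1 |
| $d\to\infty$ | $d+1$ | $4$ | $O(\log^5d)$ | Theorem 4.2 |

We have not determined $m_d$ for $d\ge5$, and we do not know whether it is unbounded.

## 5. Two-block approximations for images

Let $d=2$. By Theorem 3.3, two blocks with bounded patches can be obtained only by changing the model, as is done in [2]. We now determine how much any such change must affect the denoised image.

Let $\mathcal C_s$ be the set of sums $\psi_1+\psi_2$ of two real-valued convex $s$-separable functions on $\mathbb R^\Omega$. With $\operatorname{prox}_g(\mathbf b)=\operatorname{argmin}_{\mathbf x}\{\frac12\|\mathbf x-\mathbf b\|^2+g(\mathbf x)\}$, define

$$E(n,s)=\inf_{\phi\in\mathcal C_s}\ \sup_{\mathbf b\in\mathbb R^\Omega}\big\|\operatorname{prox}_\phi(\mathbf b)-\operatorname{prox}_{\theta\mathrm{TV}}(\mathbf b)\big\|.$$

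The supremum places no restriction on the intensities of $\mathbf b$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all integers $1\le s<n$,*

$$\frac{\theta}{21}\Big\lfloor\frac n{s+1}\Big\rfloor\le E(n,s)\le C\,\frac{\theta n}{s}.$$

*Thus the root mean square error $E(n,s)/n$ is of exact order $\theta/s$.*

**Proof.** *Lower bound.* Let $\phi=\psi_1+\psi_2\in\mathcal C_s$ have a finite error $\varepsilon$, and put $R=\theta\,\mathrm{TV}$. We first convert this error into a bound on function values.

Since $R$ is Lipschitz, the vectors $\mathbf b-\operatorname{prox}_R(\mathbf b)$ are bounded, and hence so are the vectors $\mathbf b-\operatorname{prox}_\phi(\mathbf b)$. Every subgradient of $\phi$ is of the latter form, so $\phi$ is Lipschitz.

The Moreau envelope $M_g(\mathbf b)=\min_{\mathbf x}\{\frac12\|\mathbf x-\mathbf b\|^2+g(\mathbf x)\}$ of a real-valued convex function has gradient $\mathbf b-\operatorname{prox}_g(\mathbf b)$ [14]. Hence $M_\phi-M_R$ is $\varepsilon$-Lipschitz. If $g$ is $L$-Lipschitz, then $g-L^2/2\le M_g\le g$. There is therefore a constant $C_0$ such that

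$$|\phi(\mathbf x)-R(\mathbf x)|\le\varepsilon\|\mathbf x\|+C_0\quad\text{for all }\mathbf x.\tag{5.1}$$

The grid contains $h=\lfloor n/(s+1)\rfloor^2$ disjoint squares of side $s+1$. Apply Theorem 3.3 in each square to the restrictions of the partitions of $\psi_1$ and $\psi_2$. Each square contains a full stencil lying in no patch of either partition. Select one such stencil per square.

Define random images $\mathbf X^0$ and $\mathbf X^1$, both zero outside the selected stencils. For $\mathbf X^j$, independently on each selected $T_z$, draw $(\beta_0,\beta_1,\beta_2)$ uniformly from the binary triples whose sum is congruent to $j$ modulo 2, and set

$$(X^j_z,\ X^j_{z+e_1},\ X^j_{z+e_2})=(\beta_0/2,\ \beta_1,\ \beta_2).$$

Any two of the three bits are independent and uniform. The two images therefore have the same distribution on every set of pixels that contains no entire selected stencil. In particular, $\mathbb E\,\phi(\tau\mathbf X^0)=\mathbb E\,\phi(\tau\mathbf X^1)$ for every $\tau>0$, and the same equality holds for each unselected term $t_w$. For a selected term,

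$$\mathbb E\,t_z(\mathbf X^1)-\mathbb E\,t_z(\mathbf X^0)=\frac{2+\sqrt2}{4}-\frac{2\sqrt2}{4}=\frac{2-\sqrt2}{4}.$$

Both images have norm at most $\frac32\sqrt h$, so (5.1) yields

$$\tau\theta h\,\frac{2-\sqrt2}{4}\le3\tau\varepsilon\sqrt h+2C_0.$$

Letting $\tau\to\infty$ gives $\varepsilon\ge\theta\sqrt h\,(2-\sqrt2)/12\ge\theta\sqrt h/21$.

*Upper bound.* Suppose that deleting the terms indexed by a set $Z$ leaves a function $\phi\in\mathcal C_s$, and let $\omega=\theta\sum_{z\in Z}t_z$ be the deleted part. Since $\sum_zt_z(\mathbf x)^2\le8\|\mathbf x\|^2$, the seminorm $\omega$ is $\theta\sqrt{8|Z|}$-Lipschitz.

The optimality condition gives $\operatorname{prox}_{\phi+\omega}(\mathbf b)=\operatorname{prox}_\phi(\mathbf b-\mathbf w)$ for some subgradient $\mathbf w$ of $\omega$. Proximal maps are nonexpansive, so

$$E(n,s)\le\theta\sqrt{8|Z|}.$$

It remains to find such a set with $|Z|=O(n^2/s^2)$. For $s<16$, take $Z=\Omega$. Otherwise, put

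$$L=\lfloor s/16\rfloor,\qquad\rho(r)=\operatorname{dist}(r,2L\mathbb Z),\qquad H(v)=\rho(v_1)+\rho(v_2)-L.$$

For each even integer $q$, consider the band $B_q=\{v\in\Omega:q\le H(v)\le q+3\}$. The bands with $q\equiv0\pmod4$ partition $\Omega$, as do those with $q\equiv2\pmod4$. On $T_z$ we have $|H-H(z)|\le1$, so every stencil lies in a band.

We refine both partitions. By cutting along a line $v_a=r$ we mean separating $v_a<r$ from $v_a\ge r$.

- If $q\le-4$, cut $B_q$ along the lines $v_a\equiv L\pmod{2L}$. On these lines $H\ge0$.
- If $q\ge2$, cut $B_q$ along the lines $v_a\equiv0\pmod{2L}$. On these lines $H\le0$.
- If $q\in\{-2,0\}$, cut $B_q$ along both families of lines.

Each resulting patch lies in a square of side $2L$. In a row of that square, $H$ takes each value at most twice. A patch therefore has at most $8\cdot2L\le s$ pixels.

A stencil contained in $B_q$ is split only if one of its pixels $v$ lies on a cutting line for $B_q$. This is impossible in the first two cases. In the third case, $|H(v)|\le3$ and one coordinate of $v$ belongs to $L\mathbb Z$, which forces the other coordinate to be within distance 3 of $L\mathbb Z$. There are $O(n^2/L^2)$ such pixels, and each belongs to at most three stencils.

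Let $Z$ consist of the base points of these stencils. Every other stencil lies in a patch of one of the two refined partitions, so the remaining function belongs to $\mathcal C_s$. Since $L\ge s/32$, we have $|Z|=O(n^2/s^2)$. □
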